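\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,upgreek}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\piref}{\pi_{\mathrm{ref}}}
\newcommand{\pref}{p_{\mathrm{ref}}}
\newcommand{\rt}{\varnothing}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title[Token-Level GRPO with Verifiable Rewards]{Token-Level GRPO with Verifiable Rewards:\\ Universal Dynamics, Sharp Success Amplification, and Instability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
When a response is treated as one action, Group Relative Policy Optimization (GRPO) with binary rewards moves the probability of success (PoS) by an explicit logistic recursion. In practice the KL penalty acts token by token, and this recursion no longer applies. We determine what replaces it. If individual tokens have little influence on success, the PoS follows a universal recursion that depends on the reference model only through its PoS. Mirror GRPO then iterates Kimura's fixation formula. With a KL coefficient $\beta$, the stationary failure probability is polynomial in $\beta$ rather than exponentially small. With variance normalization, the divergence from the reference tends to $1/(2\beta^2)$ whatever the difficulty of the prompt. For arbitrary autoregressive models we find the best possible upper and lower bounds on success amplification; they do not involve the response length. Finally, token-level GRPO need not converge. On a single prompt, variance normalization can make every stationary policy unstable at every step size.
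\end{abstract}

\maketitle

\section{Introduction}

Reinforcement learning with verifiable rewards trains a language model on its own samples, each graded as right or wrong. Its standard algorithm is GRPO \cite{shao}, which centers and rescales the rewards within a group of samples and penalizes the divergence from a reference policy. The variant Dr.\ GRPO \cite{liu} centers the rewards without rescaling them.

Mroueh \cite{mroueh} asked what GRPO does to the probability of success (PoS), and answered the question when a whole response is one action. Each update is then an exponential tilt by the reward. The PoS obeys a scalar recursion whose fixed points exceed the PoS of the reference. Vojnovic and Yun \cite{vy} described stationary policies in the same response-level model, for the KL estimator used in practice. Davis and Recht \cite{dr} identified the objective induced by the normalization.

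Implementations penalize each token separately. Tang and Munos \cite{tm} and Yao et al.\ \cite{yao} observed that the resulting gradient omits the effect of a token on later penalties, and they studied corrected gradients. Their results do not give the PoS of the uncorrected algorithm. The difficulty is that every next-token distribution is now tilted by a different function. The PoS after an update depends on the whole tree of responses, and no scalar recursion is valid for all models.

This paper gives a theory of the PoS at the token level. It has four parts.
\begin{enumerate}
\item \textbf{Universal Dynamics (Sec.~\ref{sec:dyn}).} Under a Lindeberg-type condition on the reference alone, the PoS of every iterate is close to an explicit recursion. The error bound involves neither the length of the responses nor the vocabulary.
\item \textbf{Universal Fixed Points (Sec.~\ref{sec:fp}).} In the same regime we compute the PoS and the KL divergence of the stationary policies. Both differ from their response-level values in order of magnitude.
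\item \textbf{Sharp Amplification (Sec.~\ref{sec:amp}).} With no condition on the model, we obtain optimal two-sided bounds for mirror steps and for stationary policies.
\item \textbf{Convergence and Instability (Sec.~\ref{sec:stab}).} With a next-token KL penalty, Dr.\ GRPO converges on every model. GRPO can fail to converge from almost every initialization, however small the step.
\end{enumerate}

Several ingredients have precedents. Tang and Agrawal \cite{ta} related stationary points of entropy-regularized policy gradient to the Boltzmann operator, and compared that operator with log-sum-exp. The first inequality of Proposition~\ref{prop:amp} is of this kind. Iterated one-period valuations of a diffusion are known to produce exponential valuations \cite{pelsser}, which anticipates the form of our fixed point. Our change of measure is a discrete case of the theory of BMO martingales and $A_\infty$ weights \cite{kaz,fkp}. The sharp bounds use the supermartingale method of \cite{ds}, and the contraction in Theorem~\ref{thm:dr} follows the analysis of regularized zero-sum games \cite{sokota,munos}.

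\section{Token-Level GRPO with Verifiable Rewards}\label{sec:setup}

We fix a prompt and omit it from the notation. A \emph{model} consists of a finite tree of prefixes with root $\rt$, a reward $r(o)\in\{0,1\}$ on its leaves (the responses), and a reference policy $\piref$. A policy gives a positive probability $\pi(a|s)$ to each token $a$ allowed after the prefix $s$. We write $sa$ for the extended prefix and $s_t$ for the first $t$ tokens of a response. Set
\[
V^\pi(s)=\PP_\pi(r=1\mid s),\qquad p=V^\pi(\rt),\qquad \ell^\pi(s,a)=\log\frac{\pi(a|s)}{\piref(a|s)} .
\]
Let $v=V^{\piref}$ and $\pref=v(\rt)\in(0,1)$, and put $L=\log(1/\pref)$. For a function $X$ of prefixes, $\Delta X(s,a)=X(sa)-X(s)$. The expectation over one token $a\sim\pi(\cdot|s)$ is $\E^\pi_s$, and $\E_s=\E_s^{\piref}$. Thus $\E^\pi_s\Delta V^\pi=0$.

\subsection{Stationary Policies}
Given $G$ responses from the old policy, GRPO ascends
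\begin{equation}\label{eq:loss}
\frac1G\sum_{i=1}^G\ \sum_{(s,a)\in o_i}\Big[\min\big(\varrho \hat A_i,\ \mathrm{clip}(\varrho,1-\epsilon,1+\epsilon)\hat A_i\big)-\beta\,k\big(\ell^{\pi}(s,a)\big)\Big],\qquad \varrho=\frac{\pi(a|s)}{\pi_{\mathrm{old}}(a|s)} .
\end{equation}
We take the length normalizer to be constant. This is the case in \cite{liu}, and in \cite{shao} when responses have equal length. We consider two penalties, and write $\psi=k'$:
\[
k_2(\ell)=\ell^2/2,\qquad\qquad k_3(\ell)=e^{-\ell}+\ell-1 .
\]
The first has the same expected gradient as the exact next-token KL divergence. The second is the penalty of \cite{shao}.

The mean of the advantage $\hat A_i$ given $o_i$ has the form $\Omega(p)(r(o_i)-p)$. Mean-only normalization has $\Omega=1$, up to a constant factor for finite groups. Variance normalization with smoothing $\varepsilon>0$ has
\begin{equation}\label{eq:omega}
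\Omega_\varepsilon(p)=\frac1{\sqrt{p(1-p)+\varepsilon}}\qquad\text{or}\qquad
\Omega_{G,\varepsilon}(p)=\frac{G-1}{G}\,\E\,\Omega_\varepsilon\Big(\frac{1+\mathrm{Bin}(G-2,p)}{G}\Big),
\end{equation}
for population statistics and for groups of size $G$, respectively. Unless specified, $\Omega$ is any positive $C^1$ function on $[0,1]$. We put $\omega^+(p)=(1-p)\Omega(p)$.

As in \cite{mroueh}, the policy class is unrestricted: every prefix has its own logits. A policy is \emph{stationary} if the expected gradient of \eqref{eq:loss} vanishes at $\pi=\pi_{\mathrm{old}}$. This notion depends neither on the optimizer nor on the clipping range.

\begin{proposition}[Stationary Policies]\label{prop:stat}
For $\eta>0$, call $\pi$ \emph{$\eta$-balanced} if at every prefix
\begin{equation}\label{eq:bal}
\piref(a|s)=\pi(a|s)\,\frac{e^{-\eta\Delta V^\pi}}{\E^\pi_s e^{-\eta\Delta V^\pi}}\quad(k_2),\qquad\qquad
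\piref(a|s)=\pi(a|s)\,(1-\eta\Delta V^\pi)\quad(k_3).
\end{equation}
For each $\eta$ there is exactly one $\eta$-balanced policy. For $\beta>0$, a policy is stationary if and only if it is $\eta$-balanced with $\eta=\Omega(p)/\beta$. Stationary policies exist.
\end{proposition}

\subsection{Token-Level GRPO Iterations}
Applying the iterations of \cite{mroueh} at each prefix gives, for a step size $\gamma>0$,
\begin{equation}\label{eq:iter}
\pi_n(a|s)\ \propto\ \pi_{n-1}(a|s)\,\exp\Big(\gamma\big[\Omega(p_{n-1})V_{n-1}(sa)-\beta\,\psi(\ell_{n-1}(s,a))\big]\Big).
\end{equation}
Here $V_n,p_n,\ell_n$ refer to $\pi_n$, and $\pi_0=\piref$ unless stated otherwise. This is mirror ascent on \eqref{eq:loss}, and its fixed points are the stationary policies. For $k_2$ and $\gamma\beta\le1$, the distribution $\pi_n(\cdot|s)$ is the exact maximizer of
\[
\Omega(p_{n-1})\,\E^\pi_sV_{n-1}(sa)-\beta\,\KL\big(\pi(\cdot|s)\,\|\,\piref(\cdot|s)\big)-(\gamma^{-1}-\beta)\,\KL\big(\pi(\cdot|s)\,\|\,\pi_{n-1}(\cdot|s)\big).
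\]
On one-token responses we recover the three schemes of \cite{mroueh}: reference-only ($\gamma\beta=1$), mirror ($\beta=0$) and two-KL ($0<\gamma\beta<1$).

\section{Token-Level Dynamics: A Universal Recursion for the Probability of Success}\label{sec:dyn}

We measure the influence of individual tokens by the \emph{pivotality} of the model,
\[
\delta=\E_{\piref}\sum_{t}|v(s_{t+1})-v(s_t)|^3 .
\]
The same sum with squares always equals $\pref(1-\pref)$. So $\delta$ is small when the outcome is typically decided by many small contributions. For example, let the response be $H$ fair bits and let the verifier take their majority. The $t$-th increment has mean absolute value $O(H^{-1/2})$ and is at most $O((H-t+1)^{-1/2})$, so $\delta=O(H^{-1/2}\log H)$.

Define increasing bijections $f_n$ of $[0,1]$ and numbers $\bar p_n$ by $\phi_0=0$ and
\begin{equation}\label{eq:univ}
f_n(x)=\frac{\int_0^xe^{-2\phi_n}}{\int_0^1e^{-2\phi_n}},\qquad \bar p_n=f_n(\pref),\qquad
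\phi_{n+1}=(1-\gamma\beta)\phi_n+\gamma\,\Omega(\bar p_n)f_n .
\end{equation}

\begin{theorem}[Universal PoS Dynamics]\label{thm:dyn}
Fix $\beta\ge0$, $\gamma>0$, $\Omega$ and $n$. There are $C,c>0$ such that, for every model and for both penalties,
\[
|p_n-\bar p_n|\le C\delta^c .
\]
For Mirror GRPO $(\beta=0)$ the recursion \eqref{eq:univ} reduces to
\[
\bar p_{n+1}=K_{\gamma\Omega(\bar p_n)}(\bar p_n),\qquad K_\lambda(x)=\frac{1-e^{-2\lambda x}}{1-e^{-2\lambda}} .
\]
\end{theorem}

No independence or Markov structure is assumed. The map $K_\lambda$ is Kimura's formula for the fixation probability of a favorable allele \cite{kimura}. A response-level step of strength $\lambda$ multiplies the odds of success by $e^\lambda$. In contrast, $K_\lambda(x)\le(1+2\lambda)x$.

\subsection{Fixed Points and Their Distance to the Reference}\label{sec:fp}
Let
\[
F_\eta(x)=\frac1{2\eta}\log\big(1+(e^{2\eta}-1)x\big).
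\]

\begin{theorem}[Universal Fixed Points]\label{thm:fp}
For every $B>1$ there are $C,c>0$ with the following property. In any model, let $\pi$ be $\eta$-balanced with $1/B\le\eta\le B$. For $k_3$, assume also that $\pi(a|s)\le B\piref(a|s)$ for all $s,a$. Then
\[
|p-F_\eta(\pref)|\le C\delta^c,\qquad\qquad \Big|\KL(\pi\|\piref)-\frac{\eta^2}2\,p(1-p)\Big|\le C\delta^c,
\]
where the divergence is between the laws of whole responses.
\end{theorem}

The extra assumption for $k_3$ holds whenever all reference token probabilities are at least $1/B$. As $\delta\to0$, the PoS of a stationary policy approaches the solutions of
\begin{equation}\label{eq:fp}
e^{-2\eta(1-p)}=\pref+(1-\pref)e^{-2\eta},\qquad \eta=\Omega(p)/\beta .
\end{equation}

For Dr.\ GRPO this gives $1-p\sim\beta L/2$ as $\beta\to0$. The response-level failure probability is of order $e^{-1/\beta}$ \cite{mroueh}. At $\pref=0.2$ and $\beta=0.1$ the two values are $0.080$ and $0.00018$.

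For $\Omega_\varepsilon$, equation \eqref{eq:fp} bounds $\eta(1-p)$ from below, so its solutions stay away from $1$ as $\varepsilon\to0$. In that limit $\eta^2p(1-p)=\beta^{-2}$. Letting $\delta\to0$ and then $\varepsilon\to0$, we obtain
\[
\KL(\pi\|\piref)\to\frac1{2\beta^2}\qquad\text{for every }\beta>0\text{ and }\pref\in(0,1),
\]
and the limiting failure probability is asymptotic to $\beta^2L^2/4$ for small $\beta$. A response-level stationary policy has $\pi(o)/\piref(o)\le1/\pref$, so its divergence never exceeds $L$. In the numerical example, the divergences are $50$ at the token level and at most $1.61$ at the response level.

\section{Sharp Success Amplification for Every Model}\label{sec:amp}

We now allow tokens of arbitrary influence. For real $\lambda$ put
\[
M_\lambda(x)=\exp\Big(-\int_x^1\frac{e^{-\lambda u}}{u}\,du\Big),\qquad M_\lambda(0)=0 .
\]

\begin{theorem}[Sharp Amplification]\label{thm:amp}
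The following bounds hold in every model.
\begin{enumerate}
\item \emph{Mirror step.} Let $\pi$ have PoS $p$ and let $\lambda\in\mathbb R$. The PoS $p'$ of $\pi'(a|s)\propto\pi(a|s)e^{\lambda V^\pi(sa)}$ satisfies
\[
M_\lambda(p)\le p'\le 1-M_{-\lambda}(1-p).
\]
\item \emph{Penalty $k_2$.} The PoS $p$ of the $\eta$-balanced policy satisfies
\[
M_{-\eta}(p)\le\pref\le1-M_\eta(1-p).
\]
\item \emph{Penalty $k_3$.} With $b=\min(1,\eta)$ and $x=\min(b,\eta(1-p))$, it satisfies
\[
1-\frac xb\,e^{b-x}\le\pref\le p\,e^{-\eta(1-p)} .
\]
\end{enumerate}
For every $p\in(0,1)$ and every $\lambda$ or $\eta$, each of the six bounds is the exact infimum or supremum over models.
\end{theorem}

The extremal models are chains. In an \emph{AND chain} each token may be a fatal error, and in an \emph{OR chain} each token may complete the solution. The two penalties rank them in opposite ways: the AND chain is the most favorable model for $k_2$ and the least favorable for $k_3$.

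For one-token responses and $\varepsilon\to0$, the penalty $k_3$ guarantees $p\ge1/(1+\beta^2)$ regardless of $\pref$ \cite{vy}. Sharpness in (3) shows that no guarantee independent of $\pref$ survives at the token level. A logarithmic dependence suffices, and it also controls the trajectory.

\begin{proposition}[Length-Free Guarantee]\label{prop:amp}
In every model and for both penalties, each stationary policy satisfies
\[
\omega^+(p)\le\beta\log(p/\pref).
\]
In particular $p>\pref$. Moreover $1-p\le\beta L$ for $\Omega=1$, and $1-p\le\beta^2L^2+\beta L\sqrt\varepsilon$ for $\Omega=\Omega_\varepsilon$. The flow obtained from \eqref{eq:iter} as $\gamma\to0$, in time $t=\gamma n$, satisfies
\[
\frac1T\int_0^T\omega^+(p_t)\,dt\le\Big(\beta+\frac1T\Big)L\qquad\text{for all }T>0 .
\]
\end{proposition}

\section{Dr.\ GRPO Converges, GRPO Need Not}\label{sec:stab}

In terms of the densities $\rho_n=f_n'$, the recursion \eqref{eq:univ} reads
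\[
\rho_{n+1}(x)\ \propto\ \rho_n(x)^{1-\gamma\beta}\exp\Big(\gamma\,\Omega(\bar p_n)\int_0^1\mathrm{sign}(y-x)\,\rho_n(y)\,dy\Big).
\]
This is regularized self-play in the zero-sum game where two players name a number and the smaller one wins. When $\Omega$ is constant, the regularization damps the rotation typical of such games.

\begin{theorem}[Convergence with Mean-Only Normalization]\label{thm:dr}
Let $\Omega=1$ and $0<\gamma\beta\le1$.
\begin{enumerate}
\item For $k_2$, in every model and from every initial policy, \eqref{eq:iter} converges to the unique stationary policy.
\item The universal recursion satisfies $|\bar p_n-F_{1/\beta}(\pref)|^2\le\beta^{-1}(1-\gamma\beta+\gamma^2/4)^n$. It thus converges geometrically if $\gamma<4\beta$.
\end{enumerate}
\end{theorem}

Variance normalization feeds the current PoS back into the stakes of the game. This feedback can overcome the damping, already in a simple finite model. In the \emph{counter model} $(x_0,N,H)$, the tokens are $\pm1$ and the reference is uniform. The tokens are added to a counter that starts at $\lceil Nx_0\rceil$. The response ends when the counter reaches $0$ or $N$, or after $H$ tokens. It is correct if the counter reaches $N$. Forced padding tokens make all lengths equal without changing the dynamics.

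\begin{theorem}[Instability with Variance Normalization]\label{thm:unstable}
Consider either of the following settings, where $\beta_0>0$ is a suitable threshold.
\begin{enumerate}
\item[(i)] $\Omega=\Omega_\varepsilon$, with $x_0\in(0,1)$ arbitrary, $0<\beta<\beta_0(x_0)$ and $0<\varepsilon\le\beta^2$.
\item[(ii)] $\Omega=\Omega_{G,\varepsilon}$, with $G\ge4$, $0<\beta<\beta_0(G,\varepsilon)$ and $x_0=\exp(-2\omega^+(3/4)/\beta)$.
\end{enumerate}
For all large $N$ and all $H\ge H_0(N)$, the counter model has these properties.
\begin{enumerate}
\item For both penalties and every $\gamma>0$, the Jacobian of \eqref{eq:iter} at every stationary policy has a non-real eigenvalue of modulus greater than $1$.
\item For $k_2$ and every $\gamma\in(0,1/\beta)$, the sequence $(p_n)$ fails to converge for Lebesgue-almost every initial policy.
\end{enumerate}
\end{theorem}

At the response level with $k_2$, the small-step dynamics is a gradient flow of $\int_0^p\Omega-\beta\KL(\pi\|\piref)$. A gradient field has real eigenvalues at its zeros. Hence the token-level field is in general not the gradient of any loss, in any Riemannian metric.

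\section{Discussion and Conclusion}

Table~\ref{tab:summary} compares the two levels of description. Success amplification survives the passage to tokens, with guarantees that do not deteriorate with length. The size of the amplification, the distance to the reference and the stability of training all change.

Our results concern expected updates on one prompt, with unrestricted policies and a constant length normalizer. The constants in Theorems~\ref{thm:dyn} and~\ref{thm:fp} are not optimized, and they deteriorate as $n$ and $\eta$ grow. How small $\delta$ is for a given language model is an empirical question that we do not address. The results of Section~\ref{sec:amp} do not depend on it.

\medskip
\noindent\textbf{Practical Takeaways.}
\begin{itemize}
\item \textbf{Choice of $\beta$.} The relevant scale is $\beta\log(1/\pref)$. It bounds $\omega^+(p)$ at stationarity in every model. Models without pivotal tokens attain about half of this bound for small $\beta$.
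\item \textbf{Placement of the penalty.} A token-level penalty can leave the policy both less accurate and much farther from the reference than a response-level penalty with the same coefficient. Restoring the future KL terms, as in \cite{tm,yao}, restores the response-level stationary policies.
\item \textbf{Normalization.} With a token-level penalty, variance normalization can cause oscillations that a smaller step does not remove.
\end{itemize}

\appendix
\section*{Summary}

\begin{table}[ht]
\small\centering
\begin{tabular}{llll}
\toprule
 & Response level ($k_2$) & Token level, $\delta\to0$ & Token level, any model\\
\midrule
Mirror step & $pe^\lambda/(pe^\lambda+1-p)$ & $K_\lambda(p)$ & $\ge M_\lambda(p)$\\
Dr.\ GRPO failure, $\beta\to0$ & $\Theta(e^{-1/\beta})$ & $\sim\beta L/2$ & $\le\beta L$\\
Stationary KL & $\le L$ & $\eta^2p(1-p)/2$ & not bounded in terms of $L$\\
\bottomrule
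\end{tabular}
\medskip
\caption{Response-level and token-level GRPO. Here $L=\log(1/\pref)$, $\lambda=\gamma\Omega(p)$ and $\eta=\Omega(p)/\beta$.}
\label{tab:summary}
\end{table}

\section{Stationary Policies: Proofs of Section \ref{sec:setup}}

We first verify \eqref{eq:omega}. With $\hat p$ the group mean, $\hat A_i=(r_i-\hat p)\Omega_\varepsilon(\hat p)$. By symmetry $\E\hat A_i=0$ and $\E[r_i\hat A_i]=\E[\hat p(1-\hat p)\Omega_\varepsilon(\hat p)]$. The latter equals $p(1-p)\Omega_{G,\varepsilon}(p)$, because $\binom Gj j(G-j)=G(G-1)\binom{G-2}{j-1}$. These two moments determine $\E[\hat A_i\mid o_i]$, which is a function of $r_i$.

\begin{proof}[Proof of Proposition \ref{prop:stat}]
Clipping is inactive at $\pi=\pi_{\mathrm{old}}$, so the expected gradient is
\[
\sum_s\PP_\pi(s)\,\E^\pi_s\Big[\big(\Omega(p)(V^\pi(sa)-p)-\beta\psi(\ell^\pi(s,a))\big)\nabla\log\pi(a|s)\Big].
\]
It vanishes if and only if $\eta\Delta V^\pi-\psi(\ell^\pi)$ does not depend on $a$, where $\eta=\Omega(p)/\beta$. For $\psi(\ell)=\ell$ this is \eqref{eq:bal}. For $\psi(\ell)=1-e^{-\ell}$ both terms have $\E_s^\pi$-mean zero, and again we get \eqref{eq:bal}.

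For fixed $\eta$ we solve \eqref{eq:bal} from the leaves up. For $k_2$ it says $\pi(a|s)\propto\piref(a|s)e^{\eta V(sa)}$. For $k_3$ it says $\pi(a|s)=\piref(a|s)/(1-\eta(V(sa)-y))$ with $y=V(s)$. Exactly one $y>\max_aV(sa)-1/\eta$ makes these numbers sum to one. Summing $\pi(a|s)(1-\eta(V(sa)-y))=\piref(a|s)$ over $a$ shows that this $y$ is indeed $\E^\pi_sV(sa)$. The solution is continuous in $\eta$. Hence $\eta\mapsto\Omega(p)/\beta$ has a fixed point in $[\min\Omega/\beta,\max\Omega/\beta]$.
\end{proof}

\section{Universality: Proofs of Section \ref{sec:dyn}}

\subsection{A Change of Measure Independent of the Length}
For a function $w$ of unfinished prefixes let $S(w)=\sum_{t<|o|}w(s_t)$. We call $w\ge0$ \emph{Carleson under $\pi$ with constant $C$} if
\[
\E_\pi\Big[\sum_{|s|\le t<|o|}w(s_t)\ \Big|\ s\Big]\le C\qquad\text{for every prefix }s .
\]
This implies $w\le C$. For example, $\E^\pi_s(\Delta V^\pi)^2$ is Carleson under $\pi$ with constant $1/4$, since $V^\pi$ is a martingale with values in $[0,1]$.

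\begin{lemma}[Change of Measure]\label{lem:change}
Suppose that $1/C\le\pi'(a|s)/\pi(a|s)\le C$, and that $\E^\pi_s\log^2(\pi'/\pi)$ and $w$ are Carleson under $\pi$ with constant $C$. Then $w$ is Carleson under $\pi'$ with constant $C'$, and
\[
\E_{\pi'}S(w)^2\le C'\,(\E_\pi S(w))^{c}.
\]
The constants $C',c>0$ depend only on $C$. In particular, the hypothesis on the pair $(\pi,\pi')$ also holds for $(\pi',\pi)$, with another constant.
\end{lemma}

\begin{proof}
Put $x=\log(\pi'/\pi)$. The one-token divergence is $\E_s^\pi(e^x-1-x)\le C\,\E^\pi_sx^2$. By the chain rule, the two laws of the continuation of any prefix have KL divergence at most $C^2$. Data processing then gives $b=b(C)\in(0,1)$ such that, for all prefixes $s$ and events $A$,
\begin{equation}\label{eq:half}
\PP_\pi(A\mid s)\ge\tfrac12\quad\Longrightarrow\quad\PP_{\pi'}(A\mid s)\ge b .
\end{equation}
By Markov's inequality, \eqref{eq:half} applies to the event that the remaining sum of $w$ is at most $2C$. Restart the sum each time it exceeds $2C$; at that time it is at most $3C$. So from any prefix, the remaining sum exceeds $3Cj$ with $\pi'$-probability at most $(1-b)^j$. This proves the Carleson bound, and also $\E_{\pi'}S(w)^4\le C'$.

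The likelihood ratio of $\pi'$ to $\pi$, started at $s$, is a $\pi$-martingale of mean one. By Doob's inequality, \eqref{eq:half} applies to the event that it never exceeds $2$. Restarting as before gives $\PP_{\pi'}\big(\pi'(o)/\pi(o)>(2C)^j\big)\le(1-b)^j$. Therefore $\PP_{\pi'}(A)\le(1-b)^j+(2C)^j\PP_\pi(A)$ for every $A$ and $j$. Optimizing over $j$ yields $\PP_{\pi'}(A)\le C'\PP_\pi(A)^{c'}$.

Finally let $m=\E_\pi S(w)$ and $A=\{S(w)>\sqrt m\}$. Then $\PP_\pi(A)\le\sqrt m$, and
\[
\E_{\pi'}S(w)^2\le m+\big(\E_{\pi'}S(w)^4\;\PP_{\pi'}(A)\big)^{1/2}.
\]
Since $m\le C$, the stated bound follows.
\end{proof}

From now on $C,c>0$ may change from line to line, but they never depend on the model. We use four terms.
\begin{itemize}
\item $w\ge0$ is \emph{small} if it is Carleson under $\piref$ with constant $C$ and $\E_{\piref}S(w)\le C\delta^c$.
\item $X(s,a)$ is \emph{controlled} if $|X|\le C$ and $\E_sX^2$ is Carleson under $\piref$ with constant $C$.
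\item $X\approx Y$ means that $|X-Y|\le C$ and $\E_s(X-Y)^2$ is small.
\item A policy $\pi$ is \emph{tame} if $\ell^\pi$ is controlled. Lemma~\ref{lem:change} then applies in both directions between $\pi$ and $\piref$.
\end{itemize}
The increment $\Delta v$ is controlled, and $\E_s|\Delta v|^3$ is small. The relation $\approx$ is preserved by sums and by bounded multipliers. If $X\approx0$ and $Y$ is controlled, then $\E_s|XY|$ is small by Cauchy--Schwarz.

Suppose that $X\approx b(s)\Delta v$ with $|b|\le C$. Then $|X|^3\le C|\Delta v|^3+C(X-b\Delta v)^2$ and $\E_sX=\E_s(X-b\Delta v)$. So $X^2\approx0$ and $\E_sX\approx0$, and Taylor's formula gives
\begin{equation}\label{eq:calc}
\E_s|X|^3\text{ is small},\qquad \psi(X)\approx X,\qquad e^X-1\approx X,\qquad \log\E_se^X\approx0 .
\end{equation}

\begin{lemma}[Approximate Martingales]\label{lem:approx}
Let $\pi$ be tame. Let $Y$ be a function of prefixes that vanishes on responses, and put $D(s)=\E^\pi_s\Delta Y$. If $|D|$ is small, then $|Y(\rt)|\le C\delta^c$ and $\Delta Y\approx0$.
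\end{lemma}

\begin{proof}
We have $Y(s)=-\E_\pi[\sum_{t\ge|s|}D(s_t)\mid s]$. By Lemma~\ref{lem:change}, $|Y|\le C$ and $\E_\pi S(|D|)^2\le C\delta^c$. This bounds $Y(\rt)$. The process $Y(s_t)-\sum_{j<t}D(s_j)$ is a $\pi$-martingale with increments $\Delta Y-D$ and terminal value $-S(D)$. Hence
\[
\E_\pi\sum_t(\Delta Y)^2=\E_\pi\sum_t(\Delta Y-D)^2+\E_\pi S(D^2)\le2\,\E_\pi S(|D|)^2\le C\delta^c .
\]
The same computation in each subtree shows that $\E^\pi_s(\Delta Y)^2$ is Carleson under $\pi$. Lemma~\ref{lem:change}, applied from $\pi$ to $\piref$, shows that it is small. Finally $\E_s(\Delta Y)^2\le C\,\E^\pi_s(\Delta Y)^2$.
\end{proof}

\subsection{The Two Universality Theorems}

\begin{proof}[Proof of Theorem \ref{thm:dyn}]
The functions $\phi_n$ and $f_n$ have three derivatives bounded uniformly in $\pref$. Below, derivatives are evaluated at $v(s)$. We prove by induction that
\[
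\ell_n\approx\phi_n'\,\Delta v,\qquad \Delta V_n\approx f_n'\,\Delta v,\qquad |p_n-\bar p_n|\le C\delta^c .
\]
The case $n=0$ is trivial. Assume the claims for $n-1$. By \eqref{eq:iter}, $\ell_n=X-\log\E_se^X$ with
\[
X=\ell_{n-1}-\gamma\beta\,\psi(\ell_{n-1})+\gamma\,\Omega(p_{n-1})\Delta V_{n-1}.
\]
Since $\Omega$ is Lipschitz, \eqref{eq:calc} and \eqref{eq:univ} give $X\approx\phi_n'\Delta v$. Using \eqref{eq:calc} again, $\ell_n\approx\phi_n'\Delta v$. So $\pi_n$ is tame, and $e^{\ell_n}=1+\phi_n'\Delta v+R$ with $R\approx0$. As $\E_s\Delta v=0$, Taylor's formula gives
\[
\E^{\pi_n}_s\Delta\big(f_n(v)\big)=\big(\phi_n'f_n'+\tfrac12f_n''\big)\,\E_s(\Delta v)^2+O\big(\E_s|\Delta v|^3+\E_s|R\,\Delta v|\big).
\]
The first term vanishes because $f_n'\propto e^{-2\phi_n}$, and the remainder is small. The function $Y=V_n-f_n(v)$ vanishes on responses, and $V_n$ is a $\pi_n$-martingale. Lemma~\ref{lem:approx} gives $|p_n-\bar p_n|\le C\delta^c$ and $\Delta V_n\approx\Delta(f_n(v))\approx f_n'\Delta v$. This completes the induction.

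If $\beta=0$ and $\lambda=\gamma\Omega(\bar p_n)$, then $f_{n+1}'\propto f_n'e^{-2\lambda f_n}$. Integrating gives $f_{n+1}=K_\lambda\circ f_n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fp}]
Write $V=V^\pi$ and $u=\eta\Delta V$. We do not know in advance that $V$ has small increments. We therefore compare it with $W=F_\eta(v)$ under an auxiliary policy.

For $k_2$ let $\chi(u)=ue^u$ and $I=[-B,B]$. For $k_3$ let $\chi(u)=u/(1-u)$ and $I=[-B,1-1/B]$. In both cases $u\in I$. From \eqref{eq:bal} we get $|\ell^\pi|\le C$ and $\E^\pi_s(\ell^\pi)^2\le C\,\E^\pi_su^2$. The right side is Carleson under $\pi$, so Lemma~\ref{lem:change} shows that $\pi$ is tame and $u$ is controlled. Also, \eqref{eq:bal} turns $\E^\pi_su=0$ into $\E_s\chi(u)=0$.

Put $u'=\eta\Delta W$. Then $|u'|\le C|\Delta v|$. Moreover $\E_se^{2u'}=1$, since $e^{2\eta W}$ is an affine function of $v$. Therefore
\begin{equation}\label{eq:cmp}
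\E_s\big[\chi(u)-\tfrac12(e^{2u'}-1)\big]=0 .
\end{equation}
The ratio $\chi(u)/u$ is positive and continuous on $I$. So there is a constant $\tau>0$ such that the divided difference $(\chi(u)-\chi(u'))/(u-u')$ lies in $[c,C]$ whenever $u\in I$ and $|u'|\le\tau$. Let $w(s,a)$ be this divided difference if $|u'|\le\tau$, and let $w(s,a)=1$ otherwise. Both $\chi(x)$ and $\frac12(e^{2x}-1)$ equal $x+x^2+O(x^3)$ near $0$. Hence, for all tokens,
\[
\chi(u)-\tfrac12(e^{2u'}-1)=w\,(u-u')+O(|u'|^3),\qquad |\log w|\le C(|u|+|u'|).
\]
The policy $\tilde\pi\propto w\,\piref$ is thus tame, and \eqref{eq:cmp} gives $|\E^{\tilde\pi}_s\Delta(V-W)|\le C\,\E_s|\Delta v|^3$. By Lemma~\ref{lem:approx},
\[
|p-F_\eta(\pref)|\le C\delta^c,\qquad \Delta V\approx\Delta W\approx F_\eta'(v)\Delta v .
\]

By \eqref{eq:calc}, $\E_s|u|^3$ is small, and hence so is $\E^\pi_s|u|^3$. The one-token divergence $\E^\pi_s\ell^\pi$ equals $\log\E^\pi_se^{-u}$ for $k_2$ and $-\E^\pi_s\log(1-u)$ for $k_3$. In both cases it is $\frac12\E^\pi_su^2+O(\E^\pi_s|u|^3)$. Sum along the response and take the $\pi$-expectation. The main terms give $\frac12\eta^2\mathrm{Var}_\pi(r)=\frac12\eta^2p(1-p)$. The remainders give $O(\delta^c)$ by Lemma~\ref{lem:change}.
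\end{proof}

\section{Sharp Amplification: Proofs of Section \ref{sec:amp}}

\begin{proof}[Proof of Theorem \ref{thm:amp}]
\emph{(1) Mirror step.} Write $M=M_\lambda$. We claim that for $x\in[0,1]$ and $y\in(0,1]$,
\begin{equation}\label{eq:bell}
M(x)\ \ge\ Q(y):=M(y)\Big(1+\frac{x-y}{y}\,e^{-\lambda x}\Big).
\end{equation}
For $x=0$ both sides vanish. For $x>0$ we have $Q(x)=M(x)$, and $M'(y)=M(y)e^{-\lambda y}/y$ gives
\[
Q'(y)=\frac{x\,M(y)\,e^{-\lambda(x+y)}}{y}\Big(\frac{e^{\lambda x}-1}{x}-\frac{e^{\lambda y}-1}{y}\Big).
\]
By convexity, $(e^{\lambda u}-1)/u$ is nondecreasing in $u$ for every real $\lambda$. So $Q$ is maximal at $y=x$, which proves \eqref{eq:bell}.

Take $y=V^\pi(s)>0$ and $x=V^\pi(sa)$. Then \eqref{eq:bell} reads $e^{\lambda x}(M(x)-M(y))\ge(x-y)M(y)/y$, and the right side has $\E^\pi_s$-mean zero. If $V^\pi(s)=0$, all children also have value $0$. Thus $M(V^\pi)$ is a $\pi'$-submartingale. Its terminal value is $r$, so $p'\ge M_\lambda(p)$. Exchanging success and failure replaces $\lambda$ by $-\lambda$ and gives the upper bound.

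\emph{(2) Penalty $k_2$.} By \eqref{eq:bal}, this is part (1) with $\lambda=-\eta$ and $\pi'=\piref$.

\emph{(3) Penalty $k_3$.} On a correct response, $\piref(o)/\pi(o)=\prod(1-\eta\Delta V^\pi)\le e^{-\eta(1-p)}$. Summing over correct responses gives the upper bound.

For the lower bound let $J(y)=(y/b)e^{b-y}$ for $0\le y\le b$, and $J(y)=1$ for $y\ge b$. Note that $J\le1$. Put $y=\eta(1-V^\pi(s))$ and $y'=\eta(1-V^\pi(sa))$, so that $\piref/\pi=1+y'-y$ and $\E^\pi_sy'=y$. If $y<b$, then
\[
(1+y'-y)J(y')\le(y'/b)\,e^{b-y}.
\]
For $y'\le b$ this is the inequality $1+t\le e^t$. For $y'>b$ we must have $b=1$, and then $1+y'-y\le y'(2-y)\le y'e^{1-y}$. Taking $\E^\pi_s$ gives $\E_sJ(y')\le J(y)$, and this is trivial if $y\ge b$. So $J(\eta(1-V^\pi))$ is a $\piref$-supermartingale with terminal value $1-r$. Hence $1-\pref\le J(\eta(1-p))$.

\emph{Sharpness.} An AND chain is given by values $p=y_0<y_1<\dots<y_H=1$. At step $j$ the policy $\pi$ continues with probability $y_j/y_{j+1}$, and otherwise ends in failure. Completing the chain is a success, so $V^\pi=y_j$ after $j$ steps. As the mesh tends to zero,
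\[
p'=\prod_j\Big(1+e^{-\lambda y_{j+1}}\,\frac{y_{j+1}-y_j}{y_j}\Big)^{-1}\longrightarrow M_\lambda(p).
\]
The OR chain, in which success and failure are exchanged, gives the other bound in (1). For (2) and (3) we choose $\pi$ first and define $\piref$ by \eqref{eq:bal}. This settles (2). For $k_3$, a fine AND chain gives a positive $\piref$ with
\[
\pref=p\prod_j\big(1-\eta(y_{j+1}-y_j)\big)\longrightarrow p\,e^{-\eta(1-p)} .
\]

It remains to treat the lower bound in (3). Take $\theta<b/\eta$, and consider a final token that fails with $\pi$-probability $\theta$ and succeeds otherwise. Its reference failure probability is $\theta(1+\eta(1-\theta))<1$, which tends to $1$ as $\theta\uparrow b/\eta$. If $\eta(1-p)\ge b$, precede this token by a fine AND chain that raises $V^\pi$ from $p$ to $1-\theta$. Then $\pref\to0$, as required. If $\eta(1-p)<b$, precede it by a fine OR chain that raises $1-V^\pi$ from $1-p$ to $\theta$. All upward increments of $V^\pi$ are less than $1/\eta$, so $\piref$ is positive. In the limit of fine mesh, the reference reaches the final token with probability $\frac{1-p}\theta e^{\eta(\theta-1+p)}$. This tends to $(x/b)e^{b-x}$ as $\theta\uparrow b/\eta$.
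\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:amp}]
Equation \eqref{eq:bal} gives $\ell^\pi\ge\eta\Delta V^\pi$, by Jensen's inequality for $k_2$ and by $1-u\le e^{-u}$ for $k_3$. Summing along correct responses gives $p\ge\pref\,e^{\eta(1-p)}$, which is the first claim. For $\Omega_\varepsilon$ it implies $(1-p)^2\le\beta^2L^2(1-p+\varepsilon)$, and the stated bound follows.

Both penalties satisfy $\psi(\ell)\le\ell$ and $\E^\pi_s\psi(\ell^\pi)\ge0$. Along the flow, therefore,
\[
\dot\ell=\Omega(p)\Delta V-\beta\psi(\ell)+\beta\,\E^\pi_s\psi(\ell)\ \ge\ \Omega(p)\Delta V-\beta\ell .
\]
Let $\dot y=\omega^+(p_t)-\beta y$ with $y(0)=0$. Summing the inequality along a correct response $o$ shows that $\log(\pi_t(o)/\piref(o))\ge y(t)$. Hence $1\ge p_t\ge\pref e^{y(t)}$, that is, $y\le L$. Finally $\int_0^T\omega^+(p_t)\,dt=y(T)+\beta\int_0^Ty\le L+\beta TL$.
\end{proof}

\section{Convergence and Instability: Proofs of Section \ref{sec:stab}}

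\subsection{Mean-Only Normalization}

\begin{lemma}\label{lem:tri}
Consider $k_2$ with $0<\gamma\beta\le1$ and any initial policy. If $\Omega(p_n)\to\beta\eta$, then $\pi_n$ converges to the $\eta$-balanced policy.
\end{lemma}

\begin{proof}
Up to a function of $s$, we have $\ell_{n+1}(s,a)=(1-\gamma\beta)\ell_n(s,a)+\gamma\Omega(p_n)V_n(sa)$. If $V_n(sa)\to V(sa)$ for all $a$, then $\pi_n(\cdot|s)$ converges to the distribution proportional to $\piref(a|s)e^{\eta V(sa)}$. Hence $V_n(s)$ converges too. Proceed by induction from the leaves.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dr}]
Part (1) follows from Lemma~\ref{lem:tri}. For (2), put $\alpha=\gamma\beta$, $f^*=F_{1/\beta}$ and $\rho^*=(f^*)'$. Then $\rho^*\propto e^{-2f^*/\beta}$. Let $D_n=\KL(\rho^*\|\rho_n)$, so that $D_0\le2/\beta$. We have
\[
\int_0^1(f_n-f^*)(\rho_n-\rho^*)=\tfrac12\big[(f_n-f^*)^2\big]_0^1=0 .
\]
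So, for a suitable constant, $g=f_n-f^*-\mathrm{const}$ has mean zero under both $\rho_n$ and $\rho^*$. The recursion is $\rho_{n+1}=\rho_n^{1-\alpha}(\rho^*)^\alpha e^{-2\gamma g}/Z$, whence $D_{n+1}=(1-\alpha)D_n+\log Z$. By the arithmetic-geometric mean inequality and Hoeffding's lemma,
\[
Z\le\int\big((1-\alpha)\rho_n+\alpha\rho^*\big)e^{-2\gamma g}\le\exp\big(\tfrac12\gamma^2(\max g-\min g)^2\big).
\]
Pinsker's inequality gives $\max g-\min g\le\mathrm{TV}(\rho_n,\rho^*)\le\sqrt{D_n/2}$. Therefore $D_{n+1}\le(1-\alpha+\gamma^2/4)D_n$. It also gives $|\bar p_n-f^*(\pref)|^2\le D_n/2$, which finishes the proof.
\end{proof}

\subsection{Variance Normalization}
In this subsection $\uppi$ is the number $3.14\ldots$, and $\kappa=\Omega'/\Omega$. Let $\pi$ be stationary, with value function $V$ and $\eta=\Omega(p)/\beta$. For $\im z>0$ define complex weights
\[
m=1+z\Delta V\quad(k_2),\qquad\qquad m=\frac{w}{\E^\pi_sw},\quad w=\frac1{1-z\Delta V}\quad(k_3).
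\]
The imaginary part of $zw=(z^{-1}-\Delta V)^{-1}$ is positive. So $m$ is analytic in $z$, and it is bounded on compact sets of $z$, uniformly over models. Define $U=r$ on responses and $U(s)=\E^\pi_s[m\,U(sa)]$ elsewhere. Let $T(z)=U(\rt)$.

\begin{lemma}[Characteristic Equation]\label{lem:char}
If $\kappa(p)(T(z)-p)=1$, then $1+\gamma\beta(\eta/z-1)$ is an eigenvalue of the Jacobian of \eqref{eq:iter} at $\pi$.
\end{lemma}

\begin{proof}
We use logits modulo functions of $s$ as coordinates. A tangent vector is represented by $\xi(s,a)$ with $\E^\pi_s\xi=0$, and $\xi$ is then the variation of $\ell$. The variation $g$ of $V$ vanishes on responses and is determined by
\begin{equation}\label{eq:g}
g(s)=\E^\pi_s\big[g(sa)+\xi\,\Delta V\big].
\end{equation}
The Jacobian is $\mathrm{Id}+\gamma\beta\mathcal L$, where, modulo functions of $s$,
\[
\mathcal L\xi=\eta\,\big(g(sa)+\kappa(p)g(\rt)V(sa)\big)-\psi'(\ell)\,\xi .
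\]
Choose $\xi=z\,(U(sa)-\E^\pi_sU(sa))$ for $k_2$, and $\xi=zw\,(U(sa)-U(s))$ for $k_3$. In both cases $\E^\pi_s\xi=0$ and $\E^\pi_s[\xi\Delta V]=U(s)-\E^\pi_sU(sa)$. For $k_3$ the second identity uses $zw\Delta V=w-1$. So $g=U-V$ solves \eqref{eq:g}. The hypothesis says $\kappa(p)g(\rt)=1$. Hence $\xi\ne0$ and $\mathcal L\xi=\eta U(sa)-\psi'(\ell)\xi$.

We again compute modulo functions of $s$. For $k_2$ we have $\psi'=1$ and $U(sa)=\xi/z$. For $k_3$ we have $\psi'(\ell)=1-\eta\Delta V$ and $U(sa)=(1/z-\Delta V)\xi$. Both cases give $\mathcal L\xi=(\eta/z-1)\xi$.
\end{proof}

\begin{lemma}[Limit of the Characteristic Equation]\label{lem:limit}
Fix $\Omega,\beta,x_0$ and a compact set $Z\subset\{0<\im z<\uppi\}$. For large $N$ and $H\ge H_0(N)$, every stationary policy of the counter model satisfies
\[
|p-F_\eta(x_0)|+\sup_{z\in Z}|T(z)-K_z(p)|\le CN^{-c},
\]
where $C,c>0$ do not depend on $N$ or $H$.
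\end{lemma}

\begin{proof}
\emph{Step 1: increments are small away from the length limit.} Let $v_j(i)$ be the reference value at counter $i$ with $j$ tokens left. Choose $j_1$ such that $|v_j(i)-i/N|\le1/N$ for all $i$ and all $j\ge j_1$. Choose $j_0>j_1$ such that the reference walk, from any start, survives $j_0-j_1$ steps with probability at most $1/N$. Both numbers depend only on $N$.

Consider the submodel rooted at a prefix with at least $j_0$ tokens left. Until $j_1$ tokens are left, $|\Delta v|\le3/N$. Its pivotality is therefore at most $\frac3N\cdot\frac14+\frac1N\cdot\frac14=\frac1N$. The restriction of $\pi$ to this submodel is $\eta$-balanced, $\eta$ lies in a fixed compact subset of $(0,\infty)$, and $\pi\le2\piref$. Theorem~\ref{thm:fp} gives $|V-F_\eta(v)|\le CN^{-c}$ at all prefixes of length at most $h=H-j_0$. This proves the bound on $p$. It also shows that $|\Delta V|\le\tau:=CN^{-c}$ for the first $h$ tokens.

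\emph{Step 2: moments of the weights.} Write $z=z_1+iz_2$ and $\sigma_s^2=\E^\pi_s(\Delta V)^2$. For the first $h$ tokens,
\begin{equation}\label{eq:m}
\E^\pi_sm=1,\qquad m=1+z\Delta V+O\big((\Delta V)^2+\sigma_s^2\big).
\end{equation}
Choose $R<\uppi$ and $\nu_0>1$ with $\nu_0z_2^2<R^2$ on $Z$. For $\nu\in\{1,\nu_0\}$ let $\zeta(x)=e^{-\nu z_1x}\cos(R(x-\frac12))$. This function lies between two positive constants on $[0,1]$. By \eqref{eq:m} and Taylor's formula at $V(s)$,
\begin{align*}
\E^\pi_s\big[|m|^\nu\zeta(V(sa))\big]-\zeta(V(s))
&=\sigma_s^2\Big[\tfrac12\zeta''+\nu z_1\zeta'+\tfrac\nu2\big((\nu-1)z_1^2+z_2^2\big)\zeta+O(\tau)\Big]\\
&=-\tfrac12\sigma_s^2\Big[(R^2+\nu z_1^2-\nu z_2^2)\zeta+O(\tau)\Big]\ \le\ -c\,\sigma_s^2
\end{align*}
when $N$ is large. Let $\Pi_t$ be the product of the first $t$ weights, and let $t^*=\min(h,|o|)$. Telescoping $|\Pi_t|^\nu\zeta(V(s_t))$ for the two values of $\nu$ gives
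\begin{equation}\label{eq:mom}
\E_\pi|\Pi_{t^*}|^{\nu_0}\le C,\qquad \E_\pi\sum_{t<t^*}|\Pi_t|\,\sigma_{s_t}^2\le C .
\end{equation}

\emph{Step 3: comparison.} Since $\frac12K_z''+zK_z'=0$, equation \eqref{eq:m} gives
\[
\E^\pi_s\big[mK_z(V(sa))\big]-K_z(V(s))=O(\tau\sigma_s^2).
\]
By \eqref{eq:mom}, $|\E_\pi[\Pi_{t^*}K_z(V(s_{t^*}))]-K_z(p)|\le C\tau$. On the other hand $T(z)=\E_\pi[\Pi_{t^*}U(s_{t^*})]$. We have $U=K_z(V)$ on responses, and $|U|\le C^{j_0}$ at prefixes of length $h$. By H\"older's inequality and \eqref{eq:mom},
\[
|T(z)-K_z(p)|\le C\tau+C^{j_0+1}\,\PP_\pi(|o|>h)^{1-1/\nu_0}.
\]
Every token has $\pi$-probability at least $e^{-\eta}/2$, because $\ell^\pi\ge\eta\Delta V$. Any $N$ consecutive equal tokens end the response. So for fixed $N$ the last term tends to zero as $H\to\infty$, uniformly over stationary policies.
\end{proof}

\begin{lemma}[An Unstable Root]\label{lem:root}
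In both settings of Theorem~\ref{thm:unstable} there is a compact set $Z_0\subset\{0<\im z<\uppi\}$ with the following property. If $p=F_\eta(x_0)$ with $\eta=\Omega(p)/\beta$, then some $z\in Z_0$ satisfies
\[
\kappa(p)(K_z(p)-p)=1\qquad\text{and}\qquad\re(\eta/z)>1 .
\]
\end{lemma}

\begin{proof}
Put $y=1-p$, $\mu=2z$ and $A=1/(y\kappa(p))-1$. Since $1-K_z(p)=(e^{\mu y}-1)/(e^\mu-1)$, the equation becomes
\begin{equation}\label{eq:root}
\frac{e^{\mu y}-1}{y}+A\,(e^\mu-1)=0 .
\end{equation}
We study it for $A>0$ and $0\le y<\frac12$, reading the first term as $\mu$ when $y=0$. Let $\mu=x+it$ with $\uppi<t<2\uppi$. The imaginary part vanishes when
\[
e^{(1-y)x}=\frac{\sin(ty)/y}{A\,|\sin t|}.
\]
This defines a continuous function $x(t)$ that tends to $+\infty$ at both ends of the interval. Near the ends, the real part of \eqref{eq:root} is dominated by $Ae^x\cos t$, so it changes sign. Hence there is a root. It has $x>0$: otherwise the first term of \eqref{eq:root} would have nonpositive real part, and the second would have negative real part.

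Let $(y,A)$ range over a compact subset of $[0,\frac12)\times(0,\infty)$. By Hurwitz's theorem and compactness, a root $z=\mu/2$ can be chosen in a fixed compact set $Z_0\subset\{\re z>0,\ 0<\im z<\uppi\}$. On $Z_0$, $\re(1/z)$ has a positive lower bound. In both settings $\eta\to\infty$ as $\beta\to0$. It remains to show that $(y,A)$ stays in such a compact set for small $\beta$. We use the equation for $p$ in the form
\begin{equation}\label{eq:fp0}
e^{-2\eta y}=x_0+(1-x_0)e^{-2\eta}.
\end{equation}

\emph{Setting (i).} By \eqref{eq:fp0}, $\eta y\to\frac12\log(1/x_0)>0$, so $y\to0$. Also $(\eta y)^2\le y/(p\beta^2)$, which gives $\varepsilon\le\beta^2\le Cy$ with $C$ depending only on $x_0$. Hence $A+1=2(p+\varepsilon/y)/(2p-1)$ lies in a fixed interval $[2,C']$.

\emph{Setting (ii).} The function $\Omega_\varepsilon$ is strictly convex and symmetric about $\frac12$. By \eqref{eq:omega}, so is the Bernstein polynomial $\Omega_{G,\varepsilon}$ when $G\ge4$. Thus $\kappa(3/4)>0$. Next, $\omega^+(p)=\E[\hat A_i\mid r_i=1]$ is the mean of the strictly decreasing function $(1-x)\Omega_\varepsilon(x)$ at $x=(1+\mathrm{Bin}(G-1,p))/G$. So $(\omega^+)'<0$, that is, $y\kappa(p)<1$. Therefore $0<A<\infty$ at $p=3/4$.

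By \eqref{eq:fp0} and the choice of $x_0$, we have $\omega^+(p)=\min(\omega^+(3/4),\Omega(p))+O(\beta)$. Any limit point $p$ as $\beta\to0$ has $\omega^+(p)\le\omega^+(3/4)$, so $p\ge3/4$. Then $\omega^+(p)<\Omega(p)$, which forces $\omega^+(p)=\omega^+(3/4)$. Hence all solutions tend to $3/4$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:unstable}]
(1) Take $H_0(N)$ from Lemma~\ref{lem:limit}, applied to a compact neighborhood $Z$ of $Z_0$ in the strip. We claim that for large $N$, every stationary policy has a root $z\in Z$ of $\kappa(p)(T(z)-p)=1$ with $\re(\eta/z)>1$. Otherwise, take counterexamples with $N\to\infty$ and $p\to p^*$. By Lemma~\ref{lem:limit}, $p^*$ satisfies the hypothesis of Lemma~\ref{lem:root}. Also, $\kappa(p)(T(z)-p)-1$ converges uniformly on $Z$ to the nonconstant analytic function $\kappa(p^*)(K_z(p^*)-p^*)-1$. Hurwitz's theorem gives roots converging to the root of Lemma~\ref{lem:root}, a contradiction. The eigenvalue supplied by Lemma~\ref{lem:char} is non-real, and its real part exceeds $1$ for every $\gamma>0$.

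(2) If $p_n$ converges, then $\pi_n$ converges to a stationary policy by Lemma~\ref{lem:tri}. We show that this happens only from a null set of initial logits. Let $\Phi$ be the iteration map.

At a stationary policy, split the tangent space into the invariant subspaces $E^u$ and $E^{cs}$ of the eigenvalues of modulus $>1$ and $\le1$. By (1), $E^u\ne0$. Work in adapted norms on a small ball around the policy. If the difference of two points of the ball has a larger component in $E^u$ than in $E^{cs}$, then $\Phi$ preserves this property and expands the $E^u$ component by a fixed factor. So the points whose forward orbits remain in the ball lie on a Lipschitz graph over a subset of $E^{cs}$, which is a null set. Countably many such balls cover the stationary policies. Hence every convergent orbit eventually enters one fixed null set.

The map $\Phi$ is real analytic. As the policy approaches a deterministic one, the derivatives of $V$ with respect to the logits tend to zero, so the Jacobian tends to $(1-\gamma\beta)\mathrm{Id}$. Its determinant is therefore not identically zero, and it vanishes only on a null set. It follows that preimages of null sets under $\Phi$ are null. The initial logits of convergent orbits thus lie in a countable union of null sets.
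\end{proof}

\end{document}
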